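# The cognitive interference channel with a deterministic primary receiver: capacity is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of the discrete memoryless cognitive interference channel is known when the output of the cognitive receiver is a function of the inputs. We treat the other semi-deterministic case, in which the primary output is deterministic. We prove that no algorithm, given such a channel with finite alphabets and rational transition probabilities, approximates its sum capacity to within any fixed number of bits. This holds even when the primary receiver suffers no interference and observes one coordinate of the primary input. In particular, the unified inner bound of Rini, Tuninetti and Devroye has an unbounded gap to capacity on this class. Capacity is likewise uncomputable for single-message channels whose i.i.d. state is known non-causally to the encoder and to a helper. The proof relies on the undecidability of subgroup tests and on the entropic polynomial Freiman–Ruzsa theorem.

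## I. Introduction

In the cognitive interference channel (CIFC) [2], two transmitter–receiver pairs share a medium, and the cognitive transmitter is given the primary message in advance. Rini, Tuninetti and Devroye [1] unified the achievable regions for the discrete memoryless CIFC (DM-CIFC) in one region, $\mathcal R_{RTD}$. Much of the evidence for its strength comes from channels with a deterministic output. The relevant results are the following.

- **Deterministic cognitive receiver.** Capacity was found under an extra condition in [3], and in general in [4]. It equals $\mathcal R_{RTD}$.
- **Full cooperation.** If both transmitters know both messages and either output is deterministic, the model is a semi-deterministic broadcast channel. Its capacity is known [5].
- **Noiseless primary link.** If the primary output is a one-to-one function of the primary input, superposition and binning achieve capacity for every cognitive output [6].
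- **Negative results.** Marton's region is not tight for some broadcast channels with two noisy outputs [8]. Undecidability and uncomputability are known for problems with many terminals or variables [9]–[11], and for channels with memory [12].

The first three items suggest that a deterministic *primary* receiver should also lead to a computable capacity formula. We show that it does not, although the channel is memoryless and has only two users. We also deduce that:

1. no finite-letter extension of $\mathcal R_{RTD}$ is within a constant gap of capacity on this class;
2. the one-to-one hypothesis of [6] cannot be removed;
3. adding a state-informed helper to the Gel'fand–Pinsker channel makes its capacity uncomputable.

## II. Channel Model

A DM-CIFC has finite alphabets and a transition law $p_{Y_1,Y_2|X_1,X_2}$. The messages $W_i\in[1:2^{nR_i}]$ are independent and uniform. The cognitive transmitter sends $X_1^n(W_1,W_2)$, the primary transmitter sends $X_2^n(W_2)$, and receiver $i$ estimates $W_i$ from $Y_i^n$.

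The capacity region is the closure of the set of rate pairs attainable with vanishing average error. The sum capacity is the maximum of $R_1+R_2$ over this region. Logarithms are binary.

We say that the channel has a **deterministic primary link** if
$$\mathcal X_2=\mathcal S\times\mathcal A,\qquad X_2=(S,A),\qquad Y_2=S .$$

## III. An uncomputability theorem

**Theorem 1.** *There is an algorithm that takes a Turing machine and an integer $g\ge1$, and returns a rational number $R^*$ and a DM-CIFC with rational transition probabilities and a deterministic primary link, such that:*

*(a) if the machine halts, then $(R_1,R_2)=(R^*,\log|\mathcal S|)$ is in the capacity region;*

*(b) if it does not halt, then the sum capacity is at most $R^*+\log|\mathcal S|-g$.*

*Hence no algorithm approximates the sum capacity of all such channels to within any fixed additive error.*

We reduce from a problem about permutations. A *test* consists of:

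- free generators $a_1,\dots,a_d$;
- the set $K$ of reduced words of length at most some $r\geq1$, with identity $e$;
- a family $\mathcal D$ of subsets of $K$.

In a right action of the free group on a finite set, a point $x$ *passes* if $\{w\in K:x\cdot w=x\}\in\mathcal D$.

**Theorem 2 (Bowen, Chapman, Lubotzky and Vidick [13]; Bowen, Chapman and Vidick [14]).** *From a Turing machine one can compute a test and a rational $\lambda>0$ with the following property. If the machine halts, all points pass in some finite action. Otherwise, at least a fraction $\lambda$ of the points fail in every finite action.*

The subgroup tests of [13] draw one challenge at random from a finite list. Imposing all the challenges at once gives the form above.

Fix a test. Our channel depends on a perfect square $s$ and an integer $\ell$, chosen large in that order. Put
$$b=s\ell,\qquad p=s^{-3/2},\qquad t_j=s^{2j}.$$
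A *block* is an element of $\mathbb F_2^b$. The channel has the following parts.

- **Primary input.** It consists of a label $(\chi_w)_{w\in K}$, with colors $\chi_w\in[1:|K|]$, and blocks $Z^k_w$ for $k\in\{0,1,2,3\}$ and $w\in K$. We allow only inputs with
$$\{w:\chi_w=\chi_e\}\in\mathcal D,\qquad Z^0_w=Z^0_e\ \text{ whenever }\chi_w=\chi_e. \tag{1}$$
We may assume that such an input exists. Otherwise the machine does not halt, and any channel with a large $R^*$ will do.

- **Primary output.** Write $Z^k=Z^k_e$. Then $Y_2=S=(Z^0,Z^1,Z^2,Z^3)$. All values of $S$ have equally many completions, so $\mathcal X_2$ has the form $\mathcal S\times\mathcal A$, with $\log|\mathcal S|=4b$.

- **Checks.** A check is a pair of blocks computed from $X_2$. There are two types:
$$\Big(\sum_{k\in I}Z^k,\ \sum_{k\in I}Z^k_w\Big), \tag{A}$$
$$\Big(Z^1+1\{\chi_w=c\}Z^0_w,\ \ Z^1_a+1\{\chi_{aw}=c\}Z^0_{aw}\Big). \tag{B}$$
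In (A), $w\in K$, $I\subseteq\{0,1,2,3\}$ and $I\not\subseteq\{0\}$. In (B), $c$ is a color, $a$ is a generator or its inverse, and $w,aw\in K$. Let $J_B$ be the number of checks of type (B). List each of them once, and list each check of type (A) $J_B+1$ times. Call the resulting list $(P_j,Q_j)_{j\le J}$.

- **Graphs.** A *key* for check $j$ is a string of $2t_j\ell$ bits. Fix a bipartite graph $\Gamma_j$ between keys and blocks with two properties, which Lemma 1 provides:
  - (G1) every block has at least $2^{(2t_j-1)\ell-1}$ neighbors;
  - (G2) for $1\le k\le s$, any $k$ distinct keys have at most $\ell^2\,2^{(s-k)\ell}$ common neighbors.

- **Cognitive input.** It consists of a symbol $X_0\in\mathbb F_q$ and, for each $j$, keys $u_j$ and $u'_j$. These should be adjacent in $\Gamma_j$ to $P_j$ and $Q_j$ respectively. The channel replaces a non-adjacent key by the first adjacent one. Let $U$ be the list of keys after replacement. Let $G$ consist of the first half of every $u_j$ and the second half of every $u_j'$ in $U$.

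- **Cognitive output.** A random mask $M$ marks each bit of $Z^0$ with probability $1/2$, and each bit of $Z^0_{a_1},\dots,Z^0_{a_d}$ with probability $p$, all independently. Let $T=(T_0,\dots,T_d)$ be these blocks with their unmarked bits set to zero. Take $q$ to be a power of two large enough for an injection $\iota$ of the values of $(U,T)$ into $\mathbb F_q$. With $F$ independent and uniform on $\mathbb F_q$, set
$$Y_1=(M,F,G,B),\qquad B=X_0+F\,\iota(U,T).$$

The threshold is
$$R^*=\log q+\sum_{j}(2t_j-1)\ell-\frac{b(1+dp)}2-J. \tag{2}$$

The mechanism is as follows. The fading $F$ makes the cognitive user pay for all that $(U,T)$ reveals about the primary codeword. A key reveals about $\ell$ bits. If the same block occurs as $P_j$ at one time and as $Q_j$ at another, one key serves twice and is paid for once. The best codes therefore repeat blocks along permutations of time. The checks force these permutations to compose correctly, and (1) forces them to pass the test. The proof is in the Appendix.

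*Remarks:*

- Given $(M,F)$, which the cognitive receiver observes, the entire channel is deterministic.
- The alphabets grow with the machine. We make no claim about alphabets of a fixed size.
- The theorem excludes any computable finite-letter formula for the class. It does not exclude descriptions whose auxiliary alphabets have no computable bound.

## IV. Comparison with existing regions and capacity results

### A. Rini, Tuninetti and Devroye's region [1, Thm. 1]

**Corollary 1.** *Let $g\geq1$, and let $k$ be a positive integer, either fixed or computable from the channel. For some channel with a deterministic primary link, the sum capacity exceeds the normalized $k$-letter sum rate of $\mathcal R_{RTD}$ by more than $g$ bits.*

*Proof.* On this class the largest sum rate in $\mathcal R_{RTD}$ is
$$\max\Big[\min_{i=1,2}I(W;Y_i)+H(Y_2|W)+I(U_{1pb};Y_1|W)-I(U_{1pb};X_2|W)\Big]. \tag{3}$$
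For the upper bound, put $W=(U_{1c},U_{2c})$. Combine the lettered constraints of [1, Thm. 1] as (i)+(f)−(c) and as (d)+(k)−(c).

For the lower bound, take $U_{2c}=W$ and $U_{1c}=U_{2pb}=\emptyset$. Let $R_{2c}$ be the first term in (3), $R_{2pa}$ the second, and $R_{1pb}$ the rest. The last rate is nonnegative at a maximizer, since $U_{1pb}$ may be taken constant.

The support lemma [17] bounds both auxiliary alphabets by $|\mathcal X_1||\mathcal X_2|+2$. So (3) is computable, and so is its $k$-letter version. A uniformly bounded gap would contradict Theorem 1. ∎

### B. Liu, Marić, Goldsmith and Shamai's region [6]

If receiver 2 also observed $A$, our channels would be covered by [6]. A preprint version of [7] words the optimality of superposition and binning for deterministic links in general. Expression (3) is the sum rate of that strategy, so Corollary 1 shows that invertibility is essential.

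### C. Gel'fand and Pinsker's channel [16]

Consider a channel $p_{Y|X,A,S}$ with an i.i.d. state $S$. The encoder sends $X^n(W,S^n)$, and a helper that does not know the message sends $A^n(S^n)$.

**Corollary 2.** *For finite alphabets and rational probabilities, no algorithm approximates the capacity of all such channels to within a fixed additive error.*

*Proof.* Use the channel of Theorem 1, with $S$ uniform and $Y=Y_1$. A code for the helper problem is a CIFC code in which the primary message is $S^n$ itself, so (b) bounds its rate by $R^*-g$. The code that proves (a) has this form. ∎

The helper capacity is an axis intercept of the capacity region of the multiple-access channel whose state is known non-causally at both encoders. That region is therefore uncomputable too.

## V. Conclusion

The two semi-deterministic CIFCs behave in opposite ways. With a deterministic cognitive output, the unified inner bound is the capacity region. With a deterministic primary output, capacity cannot be computed even to within a constant gap. Our gap is small relative to the capacity, so we leave open which multiplicative approximations are computable.

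## Appendix

Throughout, the constants in $O(\cdot)$ are computable from the test and do not depend on $s$, $\ell$ or $n$. Put $\delta=s^{-1/2}$. We take $s\ge4J$, and then $\ell$ so large that Lemma 1 applies and
$$\log(s\ell^2)+J+g+2\le \ell/s. \tag{4}$$

We use one standard fact repeatedly. Sample the coordinates of a random vector independently with probability $\mu$. Then the expected conditional entropy of the sample is concave in $\mu$, because its second derivative is minus a sum of conditional mutual informations.

### A. The cost of a key

**Lemma 1.** *For all large $\ell$, graphs satisfying (G1) and (G2) exist.*

*Proof.* Include each edge independently with probability $2^{-\ell}$. By Chernoff's bound, each requirement in (G1) fails with probability at most $e^{-2^\ell/8}$. Each count in (G2) is binomial with mean $2^{(s-k)\ell}\ge1$, so it exceeds $\ell^2$ times its mean with probability at most $(e/\ell^2)^{\ell^2}$. For fixed $s$ and $J$, the number of requirements is only exponential in $\ell$. ∎

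The graphs can thus be found by exhaustive search. The next lemma is an entropy form of the Kővári–Sós–Turán counting argument [18].

**Lemma 2.** *Let $U=(U_i)_{i\le m}$ be random keys and $V=(V_i)_{i\le m}$ random blocks, with $U_i$ always adjacent to $V_i$ in a graph satisfying (G2). Let $G_i$ be a function of $U_i$ with $t\ell$ bits, where $t\ge1$. Then*
$$I(U;V)\ge\frac{H(V)}s-\frac{mt\ell-H(G)}t-m\log(s\ell^2).$$

*Proof.* Draw copies $U^1,\dots,U^s$ of $U$ that are independent given $V$. Let $k_i$ be the number of distinct keys among $U_i^1,\dots,U_i^s$, and put $c=\mathbb E\sum_i(s-k_i)$. By (G2),
$$H(V|U^1,\dots,U^s)\le \ell c+m\log\ell^2 .$$
Describing first which keys coincide gives
$$H(G^1,\dots,G^s)\le ms\log s+t\ell(ms-c).$$
The quantity $\Delta=sH(U)-H(U^1,\dots,U^s)$ is the divergence of a joint law from the product of its marginals. So $\Delta\ge0$, and by data processing
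$$\Delta\ge sH(G)-H(G^1,\dots,G^s)\ge t\ell c-s\,(mt\ell-H(G))-ms\log s .$$
Finally,
$$sI(U;V)=I(V;U^1,\dots,U^s)+\Delta\ge H(V)-\ell c-m\log\ell^2+\Delta/t .$$
Substituting the bound on $\Delta$ cancels the terms in $c$ and gives the claim. ∎

### B. Proof of Theorem 1(a)

Take an action on $[1:m]$ in which all points pass. Color the points so that $i$ and $i\cdot w$ have different colors whenever $w\in K$ and $i\cdot w\ne i$. Greedy coloring needs at most $|K|$ colors. We code over groups of $m$ channel uses.

**Primary user.** The blocks $Z^k(i)$ carry uniform uncoded data, so $R_2=4b$. Set $Z^k_w(i)=Z^k(i\cdot w)$, and let $\chi_w(i)$ be the color of $i\cdot w$. Then (1) holds. Moreover
$$Q_j(i)=P_j(i\cdot w_j),$$
where $w_j=w$ for a check of type (A) and $w_j=a$ for a check of type (B).

**Cognitive user.** Given $V=X_2^m$, choose each $u_j(i)$ independently and uniformly among the neighbors of $P_j(i)$. Put $u'_j(i)=u_j(i\cdot w_j)$, and take $X_0^m$ uniform and independent. No key is replaced. Both halves of every key appear in $G^m$, so $H(G^m)=H(U^m)$.

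Apply Gel'fand–Pinsker coding [16] to the groups, with state $V$ and auxiliary variable $X_1^m$. It achieves
$$
\begin{aligned}
mR_1&=I(X_1^m;Y_1^m)-I(X_1^m;V)\\
&\ge H(U^m)+m\log q-H(T^m|M^m)-I(U^m;V)\\
&=m\log q+H(U^m|V)-H(T^m|M^m).
\end{aligned}
$$
By (G1), $H(U^m|V)\ge m\sum_j\big((2t_j-1)\ell-1\big)$.

Every marked bit of $Z^0_{a_k}$ is a copy of a bit of $Z^0$, and that bit is itself marked with probability $1/2$. Hence $H(T^m|M^m)\le mb(1+dp)/2$, and $R_1\ge R^*$. ∎

### C. From a good code to entropy conditions

From now on each symbol denotes its sequence over $n$ channel uses. Thus $Z^k_w$, $P_j$ and $Q_j$ lie in $\mathbb F_2^N$, where $N=nb$. Write $V=X_2^n$, and let $\Lambda$ be the sequence of labels. Note that $H(\Lambda)=O(N/s)$.

**Proposition 1.** *If the sum capacity exceeds $R^*+4b-g$, then for some $n$ there is a random $V\in\mathcal X_2^n$ with*
$$H(S)\ge4N-O(\delta N), \tag{5}$$
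$$H(Q_j|P_j)=O(\delta N)\quad\text{for all }j, \tag{6}$$
$$\sum_{k=1}^d H\big((Z^0_{a_k})_{E'}\,\big|\,(Z^0)_E,E,E'\big)\le \frac{dN}4+O(\delta N). \tag{7}$$
*Here $E,E'$ are independent uniformly random subsets of $[1:N]$, independent of $V$.*

The proof has four steps:

- bound the information that $(U,T)$ may reveal;
- show that the costs of the checks add;
- bound the entropy of the checks from below;
- compare these bounds.

**Step 1: the budget.** Let $(X,\iota)$ be any pair in $\mathbb F_q^2$, and let $F$ be uniform and independent of it. For fixed $(x,y)$, the average over $f$ of $\Pr[X+f\iota=x+fy]$ is at most $p_\iota(y)+1/q$. Two applications of Jensen's inequality give
$$H(X+F\iota\,|F)\ge H(\iota)-\mathbb E\log\Big(1+\frac1{q\,p_\iota(\iota)}\Big)\ge H(\iota)-1. \tag{8}$$

Fix a code and condition on $(W_1,M)$. Put $\iota_i=\iota(U(i),T(i))$ and $C_i=(\iota^{i-1},F_{i+1}^n,B_{i+1}^n)$. The variable $F_i$ is independent of $(C_i,X_{0,i},\iota_i)$. Telescoping and (8) give
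$$H(\iota^n)-H(B^n|F^n)=\sum_i\big[H(\iota_i|C_i)-H(B_i|F_i,C_i)\big]\le n .$$
Since $W_1$ is independent of $(V,M)$, it follows that
$$H(B|W_1,M,F)\ge H(U,T|W_1,M)-n\ge I(U,T;V|M)-n .$$
Fano's inequality now yields
$$n(R_1+R_2)\le H(S)+H(G)+n\log q-I(U,T;V|M)+n+o(n).$$

Define the nonnegative deficits
$$\alpha=4N-H(S),\qquad \beta=\sum_j2nt_j\ell-H(G).$$
By (2) and (4), a long reliable code with sum rate above $R^*+4b-g$ satisfies
$$\alpha+\beta+H(T|M)+I(U;V|T,M)\le\frac{JN}s+\frac{N(1+dp)}2+\frac N{s^2}. \tag{9}$$

**Step 2: the costs add.** Let $\Theta$ be either constant or $(Z^0,T,M)$. In both cases $I(U;\Theta)=O(N)$. Let $U_j$ and $G_j$ be the parts of $U$ and $G$ that belong to check $j$.

Apply Lemma 2 to the $2n$ keys of check $j$, conditionally on $(U_{<j},\Theta)$. Its two entropy terms obey
$$H(P_j,Q_j|U_{<j},\Theta)\ge H(P_j,Q_j|\Theta)-I(U;V|\Theta),$$
$$2nt_j\ell-H(G_j|U_{<j},\Theta)\le\beta+4n\ell\sum_{i<j}t_i+O(N).$$
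Sum over $j$, using the chain rule, $t_j=s^{2j}$ and (4). This gives
$$\Big(1+\frac Js\Big)I(U;V|\Theta)\ge\frac1s\sum_jH(P_j,Q_j|\Theta)-\frac\beta2-O(N/s^2).$$
Each entropy in the sum is at most $2N$. Therefore
$$I(U;V|\Theta)\ge\frac1s\sum_jH(P_j,Q_j|\Theta)-\frac\beta2-O(N/s^2). \tag{10}$$

**Step 3: the entropy of the checks.** Let $\Theta'$ be either constant or $Z^0$, and put $e_j=H(Q_j|P_j,\Theta')$.

For a check of type (A), $P_j$ contains some $Z^k$ with $k\ne0$. Hence $H(P_j|\Theta')\ge N-\alpha$. For a check of type (B),
$$H(P_j|\Theta')\ge H(Z^1|Z^0,Z^2,Z^0_w,\Lambda)\ge N-\alpha-H(\Lambda)-H(Z^0_w|Z^0,Z^2).$$
The last term is at most the sum of the values $e_j$ of two checks of type (A): those with word $w$ and $I=\{2\}$ or $I=\{0,2\}$. Each check of type (A) is listed $J_B+1$ times, so these losses are absorbed with one copy to spare:
$$\sum_jH(P_j,Q_j|\Theta')\ge J(N-\alpha)-O(N/s)+\max_je_j. \tag{11}$$

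**Step 4: comparison.** First take $\Theta=(Z^0,T,M)$. Since $H(T|Z^0,M)\le dpN$, (10) and (11) give
$$I(U;V|Z^0,T,M)\ge \frac{JN}s-\frac\alpha4-\frac\beta2-O(N/s^2).$$
By concavity, $H(T_0|M)\ge H(Z^0)/2\ge(N-\alpha)/2$. Substituting both bounds in (9), we obtain
$$\frac\alpha4+\frac\beta2+H(T|T_0,M)+I(U;Z^0|T,M)\le\frac{dpN}2+O(N/s^2). \tag{12}$$
Each term on the left is therefore $O(pN)$. This proves (5).

Let $\rho_k$ be the $k$th term in (7). Compare the sampling densities $p$ and $1/2$ by concavity, and then remove the conditioning on $T_1,\dots,T_{k-1}$. This gives
$$H(T_k|T_0,\dots,T_{k-1},M)\ge2p\,(\rho_k-dpN).$$
Summing over $k$ and using (12) proves (7), because $1/(ps^2)=\delta$.

For (6), let $\bar T_0$ be the unmarked part of $Z^0$. The marking probability is $1/2$ and $M$ is independent of $(U,V)$, so
$$
\begin{aligned}
I(U;T_0|M)=I(U;\bar T_0|M)&\le I(T_0;\bar T_0|M)+I(U;Z^0|T_0,M)\\
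&\le\alpha+I(U;Z^0|T,M)+dpN=O(pN).
\end{aligned}
$$
Thus $I(U;T|M)=O(pN)$. By (9) and the bound on $H(T_0|M)$,
$$I(U;V)=I(U;T|M)+I(U;V|T,M)\le \frac{JN}s+O(pN).$$
Now use (10) and (11) with $\Theta$ and $\Theta'$ constant. They give $\max_jH(Q_j|P_j)=O(spN)=O(\delta N)$. ∎

### D. Two lemmas on linear structure

Gowers, Green, Manners and Tao [15] proved the following entropic form of the polynomial Freiman–Ruzsa conjecture. Let $X$ take values in a finite $\mathbb F_2$-vector space, let $X'$ be an independent copy, and put $\kappa=H(X+X')-H(X)$. Then there is a subspace $\mathcal H$ such that, for an independent uniform $U_{\mathcal H}\in\mathcal H$,
$$H(X+U_{\mathcal H})-\tfrac12H(X)-\tfrac12\dim\mathcal H\le6\kappa. \tag{13}$$

**Lemma 3.** *For this subspace and every linear map $L$, we have $|H(LX)-\dim L\mathcal H|\le12\kappa$.*

*Proof.* Put $x=H(X\bmod\mathcal H)$ and $y=\dim\mathcal H-H(X|X\bmod\mathcal H)$. Both are nonnegative, and the left side of (13) equals $(x+y)/2$. Conditioning on the coset of $X$ gives
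$$\dim L\mathcal H-y\le H(LX)\le\dim L\mathcal H+x. \qquad ∎$$

The next proof uses the pinning technique of [19].

**Lemma 4.** *Let $\Phi\in\mathbb F_2^{N\times N}$ have rank at least $(1-\epsilon)N$. Let $z$ be uniform on $\mathbb F_2^N$ and put $y=\Phi z$. If*
$$H(y_{E'}|z_E,E,E')\le(1/4+\epsilon)N,$$
*then $\operatorname{rank}(\Phi-\pi)=O(\epsilon^{1/3}N)$ for some permutation matrix $\pi$.*

*Proof.* We may assume $0<\epsilon\le1/8$. View the $z_i$ and $y_j$ as linear forms. Sample each $z_i$ with probability $\mu$ and each $y_j$ with probability $\nu$. Let $f(\mu,\nu)$ be the expected rank of the sample, and put
$$\phi=f-(\mu+\nu-\mu\nu)N .$$
The function $\phi$ is concave in each variable. It is at least $-\epsilon N$ at the four corners of $[0,1]^2$, and hence everywhere. Also $\phi(\frac12,\frac12)\le\epsilon N$. Averaging over the four reflections of a point about the center therefore shows that $|\phi|\le7\epsilon N$.

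Call two forms *parallel* if they are equal and nonzero modulo the span of the sample. Let $n_{zy}$ count the parallel pairs $(z_i,y_j)$. Let $n_{zz}$ and $n_{yy}$ count the ordered parallel pairs, with distinct indices, within each family. Differentiating the polynomial $f$ gives
$$\mathbb En_{zy}=-(1-\mu)(1-\nu)f_{\mu\nu},\qquad \mathbb En_{zz}=-(1-\mu)^2f_{\mu\mu},\qquad \mathbb En_{yy}=-(1-\nu)^2f_{\nu\nu}.$$

Put $\eta=\epsilon^{1/3}$. Draw $\mu$ and $\nu$ independently, each as a sum of two independent uniform variables on $[0,\eta]$. The mean of each second derivative of $\phi$ is then an averaged second difference divided by $\eta^2$, so it is $O(\eta N)$. Since $f_{\mu\nu}=\phi_{\mu\nu}-N$,
$$\mathbb E[n_{zy}-n_{zz}-n_{yy}]\ge N-O(\eta N).$$

A parallel class with $k\ge1$ forms $z_i$ and $k'\ge1$ forms $y_j$ satisfies $kk'\le1+k(k-1)+k'(k'-1)$. So the number $h\le N$ of classes that meet both families is at least $n_{zy}-n_{zz}-n_{yy}$. Hence there is a sample for which both $N-h$ and the sample size are $O(\eta N)$.

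Choose one pair $(z_i,y_j)$ from each of these $h$ classes, and extend this matching to a permutation $\pi$. Then $h$ rows of $\Phi-\pi$ lie in the span of the sample, which proves the claim. ∎

### E. From entropy conditions to a finite action

**Proposition 2.** *If (5)–(7) hold, then in some action on $[1:N]$ only a fraction $O(\delta^{1/3})$ of the points fail.*

The proof replaces the random variables by matrices, replaces the matrices by permutations, and then reads off the test from the labels.

**Step 1: matrices.** By (6) for the checks of type (A), $H(Z^k_w|Z^k)=O(\delta N)$ for $k\neq0$. The same holds for $k=0$, because
$$H(Z^0_w|Z^0)\le H(Z^0_w|Z^0,Z^2)+H(Z^0_w|Z^0,Z^3)+I(Z^2;Z^3|Z^0).$$
Put $X=(Z^0_w,Z^1_w)_{w\in K}$ and $\tilde X=(Z^2_w,Z^3_w)_{w\in K}$. By these bounds and the checks with $I=\{0,2\}$ and $I=\{1,3\}$, each of $X$, $\tilde X$ and $X+\tilde X$ has entropy at most $2N+O(\delta N)$. By (5), $H(X,\tilde X)\ge4N-O(\delta N)$.

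Let $\Omega=(\Lambda,X+\tilde X)$. Then
$$H(\Omega)\le2N+O(\delta N),\qquad H(X|\Omega)\ge2N-O(\delta N).$$
Take a second copy $(X',\tilde X')$ of $(X,\tilde X)$, independent given $\Omega$. Since $X+X'=\tilde X+\tilde X'$,
$$
\begin{aligned}
H(X+X')&\le I(X,X';\tilde X,\tilde X')\\
&\le2H(X)+2H(\tilde X)-2H(X,\tilde X)+H(\Omega)\le2N+O(\delta N).
\end{aligned}
$$
This is the entropic Balog–Szemerédi–Gowers argument used in [15].

Thus the conditional laws of $X$ given $\Omega=\omega$ have $\kappa=O(\delta N)$ on average. Lemma 3 gives subspaces $\mathcal H_\omega$ with
$$\mathbb E_\omega\max_L\big|H(LX|\Omega=\omega)-\dim L\mathcal H_\omega\big|=O(\delta N). \tag{14}$$

Project $\mathcal H_\omega$ onto the coordinates $(Z^k,Z^k_w)$. Choose a linear section of this projection over its $Z^k$-coordinate, and extend it to an $N\times N$ matrix $\Phi^k_w$. Take $\Phi^k_e=I$. By (14), the map $Z^k_w-\Phi^k_wZ^k$ has expected rank $O(\delta N)$ on $\mathcal H_\omega$.

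Consider the subspace
$$\mathcal H^*_\omega=\{(\Phi^0_wz^0,\Phi^1_wz^1)_{w\in K}:z^0,z^1\in\mathbb F_2^N\},$$
which has dimension $2N$. Since $\mathbb E\dim\mathcal H_\omega\ge2N-O(\delta N)$, the intersection $\mathcal H_\omega\cap\mathcal H^*_\omega$ has expected codimension $O(\delta N)$ in both subspaces. So (14) also holds for $\mathcal H_\omega^*$.

**Step 2: permutations.** Each position $x\in[1:N]$ inherits the label of its channel use, and $\omega$ determines these labels. Let $D_{w,c}$ be the diagonal matrix with entries $1\{\chi_w(x)=c\}$.

Under the uniform law on $\mathcal H^*_\omega$, a check of type (B) has
$$H(Q_j|P_j)=\operatorname{rank}\big(\Phi^1_aD_{w,c}\Phi^0_w-D_{aw,c}\Phi^0_{aw}\big). \tag{15}$$
By (6) and (14), this rank has expectation $O(\delta N)$. Summing the matrices over $c$ shows the same for
$$\Phi^1_a\Phi^0_w-\Phi^0_{aw}. \tag{16}$$
The case $w=e$ shows that $\Phi^1_a-\Phi^0_a$ has expected rank $O(\delta N)$. The case $w=a^{-1}$ then shows that $\Phi^0_a$ has expected rank $N-O(\delta N)$.

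Under the same law, the $k$th term of (7) is the mean rank of the submatrix of $\Phi^0_{a_k}$ with rows in $E'$ and columns outside $E$. By concavity it is at least $\frac14\operatorname{rank}\Phi^0_{a_k}$. By (7) and (14), the $d$ nonnegative excesses over these lower bounds have total expectation $O(\delta N)$.

Lemma 4 therefore applies to each $\Phi^0_{a_k}$, with a parameter $\epsilon(\omega)$ of mean $O(\delta)$. It provides permutations $\pi_{a_k}$. These define an action on $[1:N]$, depending on $\omega$, with $(\pi_wz)(x)=z(x\cdot w)$.

Write $\Phi\approx\Psi$ if $\mathbb E\operatorname{rank}(\Phi-\Psi)=O(\delta^{1/3}N)$. By Jensen's inequality, $\Phi^0_{a_k}\approx\pi_{a_k}$. Induction on the word length, using (16) and (15), gives for all $w\in K$ and all colors $c$
$$\Phi^0_w\approx\pi_w,\qquad D_{w,c}\approx\pi_wD_{e,c}\pi_w^{-1}. \tag{17}$$

**Step 3: the test.** Both sides of the second relation in (17) are diagonal. Hence $\chi_w(x)=\chi_e(x\cdot w)$ at all but $O(\delta^{1/3}N)$ positions on average. At each remaining position,
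$$x\cdot w=x\quad\text{implies}\quad\chi_w(x)=\chi_e(x).$$

For the converse, let $D'_w$ be diagonal with entries $1\{\chi_w(x)=\chi_e(x)\}$. By (1), $D'_w(Z^0_w-Z^0)=0$. So (14) and (17) give $D'_w(\pi_w-I)\approx0$.

The nonzero rows of this matrix are incidence vectors of edges in the nontrivial cycles of $\pi_w$. Its rank is therefore at least half their number. Hence, at all but $O(\delta^{1/3}N)$ positions on average,
$$\chi_w(x)=\chi_e(x)\quad\text{implies}\quad x\cdot w=x.$$

It follows that for some $\omega$, all but $O(\delta^{1/3}N)$ positions satisfy
$$\{w\in K:x\cdot w=x\}=\{w\in K:\chi_w(x)=\chi_e(x)\}.$$
By (1), the right side belongs to $\mathcal D$, so these positions pass. ∎

### F. Proof of Theorem 1(b)

Compute the test and $\lambda$ of Theorem 2. Choose a perfect square $s\ge4J$ so large that the fraction $O(s^{-1/6})$ in Proposition 2 is less than $\lambda$. Then choose $\ell$ as in (4) and Lemma 1, and construct the channel. Every step is effective, and all transition probabilities are rational.

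If the sum capacity exceeds $R^*+4b-g$, Propositions 1 and 2 give a finite action in which fewer than a fraction $\lambda$ of the points fail. By Theorem 2, the machine halts. This proves (b).

By (a) and (b), approximating the sum capacity with an error below $g/2$ would decide the halting problem. Since $g$ is arbitrary, the last claim of Theorem 1 follows. ∎
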